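# Regular uncoupled dynamics do not lead to correlated equilibria beyond 2×⋯×2 and N×2 games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider deterministic dynamics on mixed strategy profiles that are uncoupled and regular: smooth in strategies and payoffs, at rest at completely mixed Nash equilibria, and with an invertible first-order response to small payoffs. We determine the sizes for which such a dynamics can make average play converge to the set of correlated equilibria, in every game and from every interior initial condition. They are 2×⋯×2 and N×2, and there the replicator dynamics succeeds. For every other size, each such dynamics has, in some game, an interior periodic solution whose average is not a correlated equilibrium. For the size 3×2×2, some interior solutions fail throughout an open set of games.

We also consider continuous single-population dynamics that depend only on current shares and payoffs, satisfy positive correlation, and make a strictly worst strategy decline. Each of them eliminates the only strategy used in correlated equilibrium, for open sets of initial conditions and of symmetric three-player games with four strategies.

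*JEL classification:* C72; C73

*Keywords:* Uncoupled dynamics; Correlated equilibrium; Replicator dynamics; Rock-Paper-Scissors

## 1. Introduction

A dynamics is uncoupled if no player's adjustment depends on the payoff functions of the others. Hart and Mas-Colell (2003) proved that no smooth uncoupled dynamics on mixed strategy profiles makes the Nash equilibrium globally attracting and hyperbolically stable in all games where it is unique. Correlated equilibrium appears to be an easier target, since several uncoupled procedures approach it in time-average in every game (Foster and Vohra, 1997; Hart and Mas-Colell, 2000). These procedures, however, keep records of past play. The state of an evolutionary dynamics is only the current strategy profile.

For particular dynamics of the latter kind, the evidence is negative. Viossat (2007) found symmetric 4×4 games in which the single-population replicator dynamics eliminates every strategy used in correlated equilibrium. Viossat (2008) extended this to the best-response and Brown–von Neumann–Nash dynamics and, under regularity conditions, to monotonic and weakly sign-preserving dynamics. The general nonconvergence theorems concern Nash equilibrium instead. They include the example of Hofbauer and Swinkels (see Hofbauer and Sigmund, 1998, Section 8.6), the hypnodisk game of Hofbauer and Sandholm (2011), and the theorem of Milionis et al. (2023).

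Such theorems do not decide the question for correlated equilibrium, because nonconvergent play may well have a correlated equilibrium as its average. When all players have two strategies, the averages of interior replicator solutions always approach the correlated equilibria (Hofbauer, 2005), even if these solutions are chaotic (Piliouras et al., 2026). One might therefore hope that a better adjustment rule would achieve the same in larger games.

We show that no regular uncoupled dynamics does. Regularity consists of smoothness, stationarity of completely mixed equilibria, and a nondegenerate response to small payoffs. Players may use different rules and need not move towards better strategies. The main theorem gives the following alternative.

* In 2×⋯×2 and N×2 games, the replicator dynamics leads to correlated equilibria from every interior initial condition.
* For any other size, starting with 3×3 and 3×2×2, every regular uncoupled dynamics fails along an interior solution of some game.

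Thus, for the sizes where the replicator dynamics fails, the whole class fails. Unlike Hart and Mas-Colell, we require smooth dependence on payoffs. On the other hand, the convergence that we rule out is much weaker: it concerns time-averages and correlated equilibria, and involves no stability requirement.

We then give two complements. In 3×2×2 games, the failure along some solutions persists on an open set of games. In a single population, for dynamics driven by current shares and payoffs, continuity and positive correlation give a failure that is also robust to the initial condition. If in addition a strictly worst strategy always declines, the elimination found by Viossat occurs in three-player games.

Section 2 contains the definitions. Section 3 treats the sizes for which the replicator dynamics succeeds. Section 4 constructs the games used in Section 5 to prove the main result. Sections 6 and 7 give the two complements, and Section 8 discusses their scope.

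## 2. Notations and basic definitions

There are $n\ge2$ players. Player $j$ has $N_j$ pure strategies, with $N_1\ge\dots\ge N_n\ge2$, and a payoff function $u_j$. The *size* of the game is $N_1\times\dots\times N_n$. A mixed strategy profile is written $x=(x_1,\dots,x_n)$. Let

$$T_j=\Big\{X\in\mathbb R^{N_j}:\ \sum_kX_k=0\Big\}.$$

We denote by $\pi_j(x)$ the vector of payoffs of player $j$'s pure strategies against $x_{-j}$, and by $v_j(x)$ its orthogonal projection on $T_j$.

The *regrets* of a distribution $\mu$ on pure strategy profiles are

$$R_j^{kl}(\mu)=\sum_{s_{-j}}\mu(k,s_{-j})\,[u_j(l,s_{-j})-u_j(k,s_{-j})].$$

The distribution is a *correlated equilibrium* if all its regrets are nonpositive (Aumann, 1974). Given a path $x(\cdot)$, let $\mu(t)=x_1(t)\otimes\dots\otimes x_n(t)$ and $\bar\mu(t)=\frac1t\int_0^t\mu$. Then

$$R_j^{kl}(\bar\mu(t))=\frac1t\int_0^t x_{jk}\,(\pi_{jl}-\pi_{jk}).\tag{1}$$

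For a fixed size, an *uncoupled dynamics* is a system

$$\dot x_j=F_j(x,u_j)\in T_j,\qquad j=1,\dots,n.\tag{2}$$

Each player may use the whole current profile and her whole payoff function.

**Definition.** The dynamics *leads to correlated equilibria* if, in every game of the given size and from every interior initial condition, all accumulation points of $\bar\mu(t)$ are correlated equilibria.

We identify a vector $b\in T_j$ with the payoff function that pays $b_k$ for strategy $k$, whatever the others do.

**Definition.** The dynamics is *regular at* an interior profile $x^0$ if:

* **(R1)** each $F_j$ is $C^1$ in $(x,u_j)$ near $(x^0,0)$;
* **(R2)** completely mixed Nash equilibria are rest points;
* **(R3)** for each $j$, the derivative $M_j:T_j\to T_j$ of $b\mapsto F_j(x^0,b)$ at $b=0$ is invertible.

It is *regular* if it is regular at some interior profile.

The replicator dynamics

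$$\dot x_{jk}=x_{jk}\,(\pi_{jk}-x_j\cdot\pi_j)\tag{3}$$

is regular at every interior profile. So is gradient ascent of each player's payoff for any smooth Riemannian metric, even one that depends on the others' strategies.

## 3. The replicator dynamics in 2×⋯×2 and N×2 games

**Proposition 1.** *For the sizes $2\times\dots\times2$ and $N\times2$, the replicator dynamics leads to correlated equilibria.*

If player $j$ has two strategies $k$ and $l$, the integrand in (1) is the derivative of $\log x_{jl}$. Her regrets are therefore at most $-\log x_{jl}(0)/t$. This proves the first case, which is contained in Hofbauer (2005).

It remains to bound the regrets of player 1 in an $N\times2$ game. Berger (2005) proved that fictitious play converges in nondegenerate games of this size, and Hofbauer et al. (2009) related replicator averages to the best-response dynamics. We need degenerate games too, so we argue directly.

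In this section, $x$ denotes the mixed strategy of player 1, and $y$ the probability of player 2's first strategy. Strategy $k$ of player 1 earns $\pi_k(y)=a_k+b_ky$. The payoff advantage of player 2's first strategy is $h\cdot x$, for some $h\in\mathbb R^N$. Put

$$S=\operatorname{logit}y=\log\frac y{1-y},\qquad z(t)=\frac1t\int_0^ty,\qquad \psi(S)=\log(1+e^S).$$

Note that $\psi'(S)=y$, and that $\psi(S)\ge\zeta S$ for all $\zeta\in[0,1]$. Along an interior solution,

$$\dot S=h\cdot x,\qquad \dot z=\frac{y-z}t,\qquad x(t)=Q(t,z(t)),\qquad\text{where } Q_k(t,\zeta)=\frac{x_k(0)e^{t\pi_k(\zeta)}}{\sum_lx_l(0)e^{t\pi_l(\zeta)}}.$$

Call $\zeta$ a *crossing point* if two distinct functions among the $\pi_k$ agree at $\zeta$. There are finitely many such points. Away from them, $h\cdot Q(t,\zeta)$ converges to a locally constant function $\bar h(\zeta)$, at an exponential rate that is uniform on compact sets.

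Let $B(\zeta)$ be the set of pure best replies to $\zeta$. Let $q^\zeta(W)$ be the probability vector on $B(\zeta)$ proportional to $x_k(0)e^{b_kW}$. If $z$ is in a sufficiently small fixed neighborhood of $\zeta$, then

$$Q(t,z)=q^\zeta\big(t(z-\zeta)\big)+O(e^{-ct}).\tag{4}$$

In this section, $c$ and $C$ denote positive constants and $t\ge1$.

**Lemma 3.1.** *The average $z(t)$ converges.*

**Proof.** The accumulation points of $z$ form an interval $[z_-,z_+]$. Suppose that $z_-<z_+$.

*Step 1: $\bar h=0$ on $[z_-,z_+]$, crossing points aside.* Let $H(t,\zeta)=\int_0^\zeta h\cdot Q(t,\zeta')\,d\zeta'$ and $\Delta_{kl}=\pi_k-\pi_l$. We have

$$\partial_t(h\cdot Q)=\sum_{k<l}Q_kQ_l(h_k-h_l)\Delta_{kl},\qquad Q_kQ_l\le Ce^{-t|\Delta_{kl}|}.$$

Every affine function $\Delta$ satisfies $\int_0^1|\Delta|e^{-t|\Delta|}=O(t^{-2})$. Hence $|\partial_tH|\le C/t^2$.

Let $K=\psi(S)-zS\ge0$ and $E=K/t-H(t,z)$. Convexity of $\psi$ gives $S(y-z)\ge K-\log2$. Therefore

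$$\dot E=-\frac{S(y-z)}{t^2}-\frac K{t^2}-\partial_tH\le\frac{C-K}{t^2}.$$

Since $|S|\le Ct$, the function $E$ is bounded. It follows that $E$ converges and that $\int_1^\infty K/t^2<\infty$.

Moreover, $\dot K=(y-z)(h\cdot x-S/t)$ is bounded. If $K(t)\ge\epsilon t$ at arbitrarily large times, the last integral would thus diverge. So $K/t\to0$. As $H(t,\zeta)\to\int_0^\zeta\bar h$ uniformly in $\zeta$, the quantity $\int_0^{z(t)}\bar h$ converges. The primitive of $\bar h$ is therefore constant on $[z_-,z_+]$.

*Step 2: a dissipation estimate.* List $z_-$, $z_+$ and the crossing points between them as $\zeta_0<\dots<\zeta_m$. Put

$$W_i=t(z-\zeta_i),\qquad \phi_i(W)=h\cdot q^{\zeta_i}(W),$$

so that $\dot W_i=y-\zeta_i$. By Step 1, $\phi_i$ tends to zero exponentially at $+\infty$ if $i<m$, and at $-\infty$ if $i>0$.

Choose disjoint intervals $J_i=[\zeta_i-\delta,\zeta_i+\delta]$ on which (4) holds. For large $t$ we have $z\in[z_--\delta,z_++\delta]$, and then:

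* $h\cdot x=\phi_i(W_i)+O(e^{-ct})$ if $z\in J_i$;
* $\phi_i(W_i)=O(e^{-ct})$ if $z\notin J_i$;
* $h\cdot x=O(e^{-ct})$ if $z$ belongs to none of the $J_i$.

Let $\rho$ be a smooth function equal to $\zeta_i$ on $J_i$, with $\rho'>0$ in the gaps between these intervals. Let $\Psi$ be a primitive of $\rho'\cdot\operatorname{logit}$, and $\Phi_i$ a primitive of $\phi_i$. Define

$$G=\psi(S)-\rho(z)S+\Psi(z)-\sum_i\Phi_i(W_i).$$

Then

$$\dot G=\Big[(y-\rho(z))\,h\cdot x-\sum_i(y-\zeta_i)\phi_i(W_i)\Big]-\rho'(z)\,\dot z\,(S-\operatorname{logit}z).$$

The bracket is $O(e^{-ct})$ by the three estimates above. Both $\dot z$ and $S-\operatorname{logit}z$ have the sign of $y-z$, and $|S-\operatorname{logit}z|\ge|y-z|$.

At the times when $z\in[z_-,z_+]$, all the $\Phi_i(W_i)$ are bounded, so $G$ is bounded below. There are arbitrarily large such times. Consequently

$$\int^\infty\rho'(z)\,|y-z|\,|\dot z|\,dt<\infty.\tag{5}$$

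*Step 3.* Take an interval $[\gamma,\gamma+3\epsilon]$ in the gap between $J_0$ and $J_1$. The function $z$ crosses it upwards infinitely often. During a crossing, $\dot S=O(e^{-ct})$, so $y$ varies by less than $\epsilon$ if the crossing is late enough. At the end of a crossing $\dot z\ge0$, that is, $y\ge\gamma+3\epsilon$.

Hence $y\ge\gamma+2\epsilon$ throughout every late crossing. Each one contributes at least $\epsilon[\rho(\gamma+\epsilon)-\rho(\gamma)]>0$ to (5), a contradiction. □

**Proof of Proposition 1.** Let $\zeta=\lim z(t)$ and $W=t(z-\zeta)=o(t)$. If $k\notin B(\zeta)$, then $x_k\to0$, so the regrets $R_1^{kl}(\bar\mu(t))$ tend to zero. If $k\in B(\zeta)$, then for every $l$,

$$\pi_l(y)-\pi_k(y)\le(b_l-b_k)(y-\zeta)=(b_l-b_k)\dot W.$$

By (4),

$$\int_0^tx_k(\pi_l-\pi_k)\le(b_l-b_k)\int_0^{W(t)}q_k^\zeta(w)\,dw+o(t)=o(t).$$

Player 2 has two strategies and was treated above. □

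## 4. A family of games with small payoffs

Fix an uncoupled dynamics that is regular at $x^0$.

**Lemma 4.1.** *As $(x,u_j)\to(x^0,0)$, we have $F_j(x,u_j)=(M_j+o(1))\,v_j(x)$.*

**Proof.** Let $v=v_j(x)$ and $\hat u=u_j-v$. Give player $j$ the payoff function $\hat u$, and give the others zero payoffs. Then $x$ is a completely mixed equilibrium, so $F_j(x,\hat u)=0$ by (R2). Now integrate the derivative of $\lambda\mapsto F_j(x,\hat u+\lambda v)$ over $[0,1]$ and use (R1). □

Changing the others' payoffs in this way is the basic device of Hart and Mas-Colell (2003).

Call a vector field $P=(P_1,\dots,P_n)$ on $T_1\times\dots\times T_n$ *admissible* if each $P_j$ is a polynomial of degree at most two that does not depend on $X_j$ and is affine in each other $X_i$. For $r>0$, define the game $\Gamma(P,r)$ by

$$\pi_j(x)=r^3M_j^{-1}P_j\Big(\frac{x-x^0}r\Big).\tag{6}$$

The right-hand side is affine in each opponent's strategy, so (6) does define a finite game. Its payoffs are $O(r)$. We use the variables

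$$X=(x-x^0)/r,\qquad\tau=r^2t,$$

and denote derivatives in $\tau$ by a prime. By Lemma 4.1, the dynamics in $\Gamma(P,r)$ becomes

$$X_j'=P_j(X)+o(1)\qquad(r\to0),\tag{7}$$

uniformly for $X$ and the coefficients of $P$ in bounded sets.

The next lemma turns rotation of player 1's strategy into regret.

**Lemma 4.2.** *Let $N_1\ge3$. There are a nonnegative combination $R$ of the regrets of player 1 and a nonsymmetric bilinear form $\beta$ on $T_1$ such that, in every game $\Gamma(P,r)$,*

$$R(x_1\otimes\dots\otimes x_n)=r^4\beta\big(X_1,P_1(X)\big).\tag{8}$$

**Proof.** Let $p=x_1^0$. Call real weights $c=(c_{kl})_{k\ne l}$ *balanced* if $\sum_lc_{kl}=\sum_lc_{lk}$ for all $k$. With $e_k$ the unit vectors, define the linear map

$$D_cw=\sum_{k\ne l}c_{kl}\frac{w_k}{p_k}(e_l-e_k).$$

The weights are balanced exactly when $D_cp=0$.

Every endomorphism $D$ of $T_1$ is the restriction of some $D_c$ with $c$ balanced. Indeed, extend $D$ by $Dp=0$ and take $c_{kl}=p_kD_{lk}$. Adding the same constant to all weights preserves balance. So the maps $D_c$ with $c$ balanced and nonnegative span all endomorphisms of $T_1$.

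As $M_1$ is invertible, the corresponding forms

$$\beta_c(X,Y)=D_cX\cdot M_1^{-1}Y$$

span all bilinear forms on $T_1$. Since $\dim T_1\ge2$, one of them is not symmetric. Take it for $\beta$, and let $R=\sum_{k\ne l}(c_{kl}/p_k)R_1^{kl}$. At a product distribution, $R$ equals $D_cx_1\cdot\pi_1(x)=rD_cX_1\cdot\pi_1(x)$. Together with (6), this gives (8). □

Fix $f,g\in T_1$ with $\beta(f,g)-\beta(g,f)=2$. These vectors are linearly independent. Along any path $X_1=\xi f+\eta g$,

$$\beta(X_1,X_1')=\tfrac12\big[\beta(X_1,X_1)\big]'+\xi\eta'-\eta\xi'.\tag{9}$$

Over a closed path, the integral of (9) is twice the signed area enclosed.

## 5. Main result

**Theorem.** *A regular uncoupled dynamics leading to correlated equilibria exists if and only if the size is $2\times\dots\times2$ or $N\times2$.*

*For any other size and any uncoupled dynamics regular at $x^0$, there is a game in which the solution starting at $x^0$ is interior and periodic, and $\bar\mu(t)$ converges to a distribution that is not a correlated equilibrium.*

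**Proof.** By Proposition 1, it suffices to prove the second statement. For the sizes concerned, both $T_1$ and $T_2\times\dots\times T_n$ have dimension at least two.

*Step 1: a periodic solution of the limit system.* Write $Y=(X_2,\dots,X_n)$ and consider the fields

$$X_1'=A(Y),\qquad Y'=B(X_1),\tag{10}$$

where $A$ and $B$ are affine. They are all admissible. Let $\xi_1,\xi_2,\dots$ be the coordinates of $X_1$ in a basis starting with $f,g$. Let $y_1,y_2,\dots$ be linear coordinates of $Y$. Let $P^*$ be the field

$$\xi_1'=y_1,\qquad y_1'=-\xi_1-1,\qquad \xi_2'=y_2+1,\qquad y_2'=-\xi_2,$$

with all other coordinates constant. Its solution from the origin is

$$(\xi_1,\xi_2)=(\cos\tau-1,\ \sin\tau),\qquad(y_1,y_2)=(-\sin\tau,\ \cos\tau-1).\tag{11}$$

For a field $P$ of the form (10), let $X(\cdot)$ be its solution from the origin, and put

$$\Phi(P)=X(2\pi),\qquad I(P)=\int_0^{2\pi}\beta\big(X_1,P_1(X)\big)\,d\tau.$$

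Then $\Phi(P^*)=0$ and, by (9), $I(P^*)=2\pi$.

*Step 2: the derivative of $\Phi$ at $P^*$ is onto.* A variation of $A$ and $B$ adds a forcing term to the linearized equation along (11). By (11), this term can be any combination of $1$, $\cos\tau$ and $\sin\tau$, chosen independently for each coordinate.

For $k=1,2$, the variation $Z$ of $\xi_k+\mathrm iy_k$ satisfies $Z'=-\mathrm iZ+\text{forcing}$, with $Z(0)=0$. The forcing $ce^{-\mathrm i\tau}$, where $c\in\mathbb C$, gives $Z(2\pi)=2\pi c$. For each remaining coordinate, a constant forcing $c$ moves the endpoint by $2\pi c$. These equations do not interact, so every variation of the endpoint is attained.

*Step 3: closing the true solution.* By the implicit function theorem, there are a closed ball $\mathcal B$ centered at the origin and a continuous family of fields $(P^w)_{w\in\mathcal B}$ of the form (10) such that

$$\Phi(P^w)=w,\qquad I(P^w)\ge\pi.$$

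Define $\Phi_r(P)$ and $I_r(P)$ like $\Phi(P)$ and $I(P)$, but using the solution of the true dynamics in $\Gamma(P,r)$. For small $r$, the map $w\mapsto\Phi_r(P^w)$ is continuous by (R1). By (7) and Gronwall's inequality,

$$\Phi_r(P^w)\to w,\qquad I_r(P^w)\to I(P^w)$$

uniformly on $\mathcal B$.

For small $r$, the map $w\mapsto w-\Phi_r(P^w)$ therefore sends $\mathcal B$ into itself. Brouwer's theorem gives $w$ with $\Phi_r(P^w)=0$. In $\Gamma(P^w,r)$, the solution from $x^0$ stays within $O(r)$ of $x^0$ and returns to it. Hence it is interior and periodic, and $\bar\mu(t)$ has a limit $\bar\mu$. By (8),

$$R(\bar\mu)=\frac{r^4}{2\pi}\,I_r(P^w)>0.$$

So $\bar\mu$ is not a correlated equilibrium. □

## 6. An open set of 3×2×2 games

The preceding proof adjusts the payoffs exactly. With three players, admissible fields may be nonlinear, and this makes the adjustment unnecessary.

**Proposition 2.** *For every regular uncoupled dynamics of size $3\times2\times2$, there is a nonempty open set of games, each of which has an interior solution such that no accumulation point of $\bar\mu(t)$ is a correlated equilibrium.*

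**Proof.** Write $X_1=\xi f+\eta g$, and identify $T_2$ and $T_3$ with $\mathbb R$.

*Step 1: a planar annulus.* Consider the system

$$\xi'=-\eta+\delta\xi+\eta(\eta-\xi),\qquad\eta'=\xi.\tag{12}$$

For $\delta=0$, the function

$$L=\frac{\xi^2+\eta^2}2-\frac{\xi^3+\eta^3}3+\frac{\xi^4}4-\frac{\xi^3\eta-\xi\eta^3}8$$

has derivative $-(\xi^2+\eta^2)^2/8$ plus terms of degree at least five. So (12) points strictly inwards along a small level curve of $L$ around the origin. This remains true for small $\delta>0$.

For such $\delta$, the linear part of (12) has positive trace and determinant, so the field points strictly outwards along a smaller ellipse. Let $\mathcal A$ be the closed annulus between the two curves. If the level curve and $\delta$ are small enough, then on $\mathcal A$,

$$\xi\eta'-\eta\xi'=\xi^2+\eta^2-\delta\xi\eta-\eta^2(\eta-\xi)>0.$$

*Step 2: an admissible field.* Put $E_2=X_2-\eta$ and $E_3=X_3-(\eta-\xi)$. Define

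$$P_1=\big[-X_2+\delta(X_2-X_3)+X_2X_3\big]f+(X_2-X_3)g,\qquad P_2=\lambda E_3,\qquad P_3=\lambda E_2.$$

This field is admissible, and $P_1$ reduces to (12) when $E_2=E_3=0$. Let $E_\pm=E_2\pm E_3$ and

$$\mathcal K=\{X:\ (\xi,\eta)\in\mathcal A,\ |E_+|\le\epsilon,\ |E_-|\le\epsilon\}.$$

On $\mathcal K$ we have $E_\pm'=\pm\lambda E_\pm+O(1)$, where the last term does not depend on $\lambda$. Choose $\epsilon$ small and then $\lambda$ large. On $\mathcal K$:

1. the field points strictly inwards across the faces $(\xi,\eta)\in\partial\mathcal A$ and $E_-=\pm\epsilon$;
2. it points strictly outwards across the faces $E_+=\pm\epsilon$;
3. $\xi\eta'-\eta\xi'\ge2\kappa$ for some $\kappa>0$.

Fix $r$ small. By (7), properties 1 and 2 hold for the true dynamics in $\Gamma(P,r)$, hence in all games close enough to it. By (7)–(9) and property 3, we may also assume that in these games

$$r^{-4}R(\mu)-\tfrac12[\beta(X_1,X_1)]'\ge\kappa\quad\text{on }\mathcal K.\tag{13}$$

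*Step 3: a solution that stays in $\mathcal K$.* We use the argument of Ważewski (1947). Take a segment in $\mathcal K$ joining the faces $E_+=-\epsilon$ and $E_+=\epsilon$. Solutions can leave $\mathcal K$ only through these faces, which they cross transversally. The points of the segment whose solutions first leave through one face or through the other thus form two disjoint, nonempty, relatively open sets. Since the segment is connected, some solution never leaves.

Along this solution $\beta(X_1,X_1)$ is bounded. Averaging (13) gives $\liminf R(\bar\mu(t))\ge r^4\kappa>0$. □

## 7. Single-population dynamics

We now drop smoothness, and consider symmetric games with $N$ strategies played within one population. Here $x$ is the vector of population shares. The vector $\pi(x)$ lists the payoffs against opponents drawn independently from $x$. The dynamics is

$$\dot x=F(x,\pi(x)),\tag{14}$$

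where $F$ is continuous, $\sum_aF_a=0$, and $F_a\ge0$ when $x_a=0$. Solutions in the simplex need not be unique, and our statements apply to all of them. We use two conditions:

* **(PC)** $F(x,\pi)\cdot\pi>0$ whenever two strategies with positive shares earn different payoffs.
* **(W)** If $0<x_a<1$ and $\pi_a<\pi_b$ for all $b\ne a$, then $F_a(x,\pi)<0$.

The first is a form of positive correlation (Sandholm, 2010). Both hold for the replicator, Brown–von Neumann–Nash and Smith dynamics, for monotonic imitative dynamics of the form (14), and for sums of these.

**Proposition 3.** *Consider a dynamics (14) satisfying* (PC).

(a) *Let $N=3$. For a nonempty open set of symmetric two-player games and a nonempty open set of initial conditions, no accumulation point of the time-average of $x\otimes x$ is a correlated equilibrium.*

(b) *Let $N=4$, and assume* (W). *There is a nonempty open set of symmetric three-player games in which the unique correlated equilibrium is the pure profile $(4,4,4)$, and yet $x_4(t)\to0$ from a nonempty open set of initial conditions.*

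The proof uses two Rock-Paper-Scissors games that are mirror images of each other. A given dynamics may spiral inwards in one of them, but then it spirals outwards in the other. The following lemma, in the spirit of the rotated vector fields of Duff (1953), gives the form of this statement that we need.

Identify the plane with $\mathbb C$, with scalar product $\langle w,w'\rangle=\operatorname{Re}(\bar ww')$. Put $\theta_0=5\pi/12$ and $m=\tan\theta_0$.

**Lemma 7.1.** *Let $f$ be a continuous vector field on $\{1\le|w|\le e^{4\pi m}\}$ with $\langle f(w),w\rangle>0$. There exist $\theta\in\{-\theta_0,\theta_0\}$ and a $2\pi$-periodic $C^1$ function $\ell$, with values in $[0,4\pi m]$, such that*

$$V(w)=\log|w|-\ell(\arg w)$$

*has a positive derivative in the direction $e^{\mathrm i\theta}f(w)$ wherever $V(w)=0$.*

**Proof.** Write $w=e^{\rho+\mathrm i\varphi}$, and let $\alpha(\rho,\varphi)\in(-\pi/2,\pi/2)$ be the argument of $f(w)/w$. By extending and smoothing $5\alpha/6$, we obtain a smooth function $\gamma$ on $\mathbb R^2$, $2\pi$-periodic in $\varphi$, with $|\gamma|<\theta_0$ everywhere and $|\alpha-\gamma|<\pi/12$ on the annulus.

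For $\lambda\in[-1,1]$, let $\nu=(1-|\lambda|)\gamma+\lambda\theta_0$ and solve

$$\frac{d\ell}{d\varphi}=-\tan\nu(\ell,\varphi),\qquad\ell(0)=2\pi m.$$

The slope is at most $m$ in absolute value, so $0\le\ell\le4\pi m$ on $[0,2\pi]$. The difference $\ell(2\pi)-\ell(0)$ is positive for $\lambda=-1$ and negative for $\lambda=1$. Choose $\lambda$ for which it vanishes. Then $\ell$ is periodic.

Where $V=0$, the derivative of $V$ in the direction $e^{\mathrm i\theta}f$ is

$$\frac{|f|}{|w|}\cdot\frac{\cos(\theta+\alpha-\nu)}{\cos\nu}.$$

If $\lambda\ge0$, take $\theta=\theta_0$. Since $\gamma\le\nu\le\theta_0$,

$$-\pi/2<\alpha\le\theta+\alpha-\nu\le\theta_0+\alpha-\gamma<\pi/2,$$

so the derivative is positive. If $\lambda<0$, the symmetric argument applies with $\theta=-\theta_0$. □

Let $d_a=e^{2\pi\mathrm ia/3}$ for $a=1,2,3$, and $d_4=0$. For $s>0$ and $\theta=\pm\theta_0$, the two-player game is the Rock-Paper-Scissors game

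$$u(a;b)=s\langle d_a,e^{\mathrm i\theta}d_b\rangle.\tag{15}$$

The three-player game adds a fourth strategy, as in Viossat (2007):

$$u(a;b,c)=\begin{cases}\frac s2\langle d_a,e^{\mathrm i\theta}(d_b+d_c)\rangle&\text{if }a,b,c\le3,\\ 1-3s^2\langle d_b,d_c\rangle&\text{if }a=4,\\ 0&\text{otherwise.}\end{cases}\tag{16}$$

The *cyclic deviation* replaces $a\le3$ by $a+\operatorname{sign}\theta$ modulo 3, and leaves strategy 4 unchanged. At a pure profile, let $C$ be the sum over players of their gains from making this deviation unilaterally. Put $\kappa=\cos(\pi/4)-\cos\theta_0>0$. For every angle $\chi$,

$$\langle d_a,e^{\mathrm i\chi}d_b\rangle+\langle d_b,e^{\mathrm i\chi}d_a\rangle=2\cos\chi\,\langle d_a,d_b\rangle.\tag{17}$$

The deviation has the same effect on the deviator's payoff as replacing $\theta=\pm\theta_0$ by $\mp\pi/4$. In game (15), it follows that $C=2s\kappa\langle d_a,d_b\rangle$.

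**Lemma 7.2.** *In game (16), and in all games close enough to it, the only correlated equilibrium is $(4,4,4)$.*

**Proof.** We combine incentive constraints, as in Nau and McCardle (1990). Let $E$ be the sum over players of their unilateral gains from switching to strategy 4.

Suppose first that $a,b,c\le3$, and put $\Sigma=\langle d_a,d_b\rangle+\langle d_b,d_c\rangle+\langle d_c,d_a\rangle$. By (17),

$$C=s\kappa\Sigma,\qquad E=3-(3s^2+s\cos\theta_0)\Sigma.$$

If some player uses strategy 4, then $C=0$, and each player not using it gains 1 by switching to it. So, with $\Lambda=(3s+\cos\theta_0)/\kappa$, at every profile

$$\Lambda C+E=\text{the number of players who do not use strategy 4}.$$

In nearby games, $\Lambda C+E$ is still zero at $(4,4,4)$ and positive elsewhere. Its expectation under a correlated equilibrium is nonpositive, so such an equilibrium is concentrated on $(4,4,4)$. This profile is a strict Nash equilibrium. □

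**Proof of Proposition 3.** Let $w=se^{\mathrm i\theta}\sum_ax_ad_a$. In game (16),

$$\pi_a=(1-x_4)\langle d_a,w\rangle\quad(a\le3),\qquad\pi_4=1-3|w|^2.\tag{18}$$

In game (15), the first formula holds with $x_4=0$. Denote the payoff vector by $\hat\pi(x_4,w)$. This function depends on neither $s$ nor $\theta$.

Let $p$ give share $1/3$ to each of the strategies 1, 2, 3. For $|w|\ge1$, put

$$f(w)=\sum_{a\le3}F_a\big(p,\hat\pi(0,w)\big)\,d_a.$$

Then $\langle f(w),w\rangle=\sum_{a\le3}F_a\pi_a>0$ by (PC). In case (b), this also uses $F_4\ge0$ and $\pi_4<0$. Let $\theta$ and $V$ be given by Lemma 7.1.

Along solutions, $\dot w=se^{\mathrm i\theta}\sum_{a\le3}F_a(x,\pi(x))d_a$. Where $V(w)=0$ and $x_4\le\epsilon$, we have

$$x=p+O(\epsilon+1/s),\qquad \pi(x)=\hat\pi(0,w)+O(\epsilon).$$

The function $F$ is uniformly continuous on compact sets. We may thus fix $\epsilon$ small and $s$ large so that $\dot V>0$ at all these points, and so that the compact set

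$$K=\{x:\ x_4\le\epsilon,\ w\ne0,\ V(w)\ge0\}$$

has nonempty interior. Keeping $w$, $V$ and $K$ fixed, the strict inequality persists in all nearby games. Note that $|w|\ge1$ on $K$.

In case (a), $K$ is therefore forward invariant. For $x\in K$, the expectation of $C$ under $x\otimes x$ is $2\kappa|w|^2/s\ge2\kappa/s$ in game (15), and at least $\kappa/s$ in nearby games. This bound passes to time-averages and to their accumulation points. Under a correlated equilibrium, the expectation of $C$ is nonpositive. This proves (a).

In case (b), formula (18) gives, on $K$,

$$\pi_4\le-|w|-1\le\pi_a-1\qquad(a\le3).$$

Strategy 4 is thus strictly worst on $K$, in nearby games too. By (W), $\dot x_4<0$ on $K\cap\{x_4>0\}$. Hence $K$ is forward invariant and $x_4$ is nonincreasing in $K$. For each $\delta>0$, the derivative $\dot x_4$ is bounded away from zero on the compact set $K\cap\{x_4\ge\delta\}$. So $x_4(t)\to0$, and Lemma 7.2 completes the proof. □

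## 8. Discussion

A regular uncoupled dynamics can be steered around a small loop as soon as one player has two degrees of freedom and the others together have two. For a suitable loop, the enclosed area is a regret. The sizes that escape this construction are exactly those for which the replicator dynamics succeeds. Four remarks delimit these results.

(1) The periodic solutions of the theorem need not be stable, and their regret may be small. The solutions of Proposition 2 may start from a set of measure zero. We have not excluded that some regular uncoupled dynamics approaches the correlated equilibria from almost every initial condition. Proposition 3 does exclude this for the single-population dynamics it covers.

(2) For every size, the averages of interior replicator solutions approach the Hannan set, that is, the set of coarse correlated equilibria (Hofbauer, 2005). Viossat (2007) pointed out the contrast between this set and the correlated equilibria. The theorem shows that the contrast extends to the whole class of regular uncoupled dynamics. The procedures of Hart and Mas-Colell (2000) fall outside this class, since their state includes past regrets.

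(3) The open sets in Proposition 3 depend on the dynamics. The equilibrium in part (b) is strict, so under the usual dynamics it also attracts an open set of initial conditions. For elimination of the strategies used in Nash equilibrium from almost all initial conditions, under the replicator and best-response dynamics, see Viossat (2014).

(4) Proposition 3(b) becomes false with two players and four strategies. Consider the Smith dynamics

$$\dot x_a=\sum_bx_b[\pi_a-\pi_b]_+-x_a\sum_b[\pi_b-\pi_a]_+,$$

whose rest points are Nash equilibria, and suppose that $x_4\to0$. On the limit set, $\dot x_4=0$, so $\pi_4\le\pi_b$ whenever $x_b>0$. Solutions in this set therefore follow the three-strategy Smith dynamics. By the Poincaré–Bendixson theorem, the set contains a rest point or a periodic orbit. A periodic orbit uses all three strategies and surrounds a rest point of the three-strategy dynamics. This point lies in the convex hull of the orbit, so by linearity of payoffs it is an equilibrium of the full game. In both cases, some equilibrium strategy survives. We do not know whether Proposition 3(b) has a two-player version with more strategies.

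## References

Aumann, R., 1974. Subjectivity and correlation in randomized strategies. J. Math. Econ. 1, 67–96.

Berger, U., 2005. Fictitious play in 2×n games. J. Econ. Theory 120, 139–154.

Duff, G.F.D., 1953. Limit-cycles and rotated vector fields. Ann. of Math. 57, 15–31.

Foster, D., Vohra, R., 1997. Calibrated learning and correlated equilibrium. Games Econ. Behav. 21, 40–55.

Hart, S., Mas-Colell, A., 2000. A simple adaptive procedure leading to correlated equilibrium. Econometrica 68, 1127–1150.

Hart, S., Mas-Colell, A., 2003. Uncoupled dynamics do not lead to Nash equilibrium. Amer. Econ. Rev. 93, 1830–1836.

Hofbauer, J., 2005. Time-averages of the replicator dynamics and correlated equilibria. Mimeo, as reported in Viossat (2007).

Hofbauer, J., Sandholm, W.H., 2011. Survival of dominated strategies under evolutionary dynamics. Theoretical Econ. 6, 341–377.

Hofbauer, J., Sigmund, K., 1998. Evolutionary Games and Population Dynamics. Cambridge Univ. Press.

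Hofbauer, J., Sorin, S., Viossat, Y., 2009. Time average replicator and best-reply dynamics. Math. Oper. Res. 34, 263–269.

Milionis, J., Papadimitriou, C., Piliouras, G., Spendlove, K., 2023. An impossibility theorem in game dynamics. Proc. Natl. Acad. Sci. USA 120.

Nau, R.F., McCardle, K.F., 1990. Coherent behavior in noncooperative games. J. Econ. Theory 50, 424–444.

Piliouras, G., Gemp, I., Liu, S., Marris, L., 2026. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752.

Sandholm, W.H., 2010. Population Games and Evolutionary Dynamics. MIT Press.

Viossat, Y., 2007. The replicator dynamics does not lead to correlated equilibria. Games Econ. Behav. 59, 397–407.

Viossat, Y., 2008. Evolutionary dynamics may eliminate all strategies used in correlated equilibrium. Math. Soc. Sci. 56, 27–43.

Viossat, Y., 2014. Game dynamics and Nash equilibria. J. Dynamics Games 1, 537–553.

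Ważewski, T., 1947. Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. Ann. Soc. Polon. Math. 20, 279–313.
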